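# Higher-order and boundary asymptotics of the two-stage spatial sign correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dürre and Vogel (2016) found a variance-stabilizing transformation $h$ for the two-stage spatial sign correlation and likened it to Fisher's $z$-transform. We ask how far the likeness goes. Fisher's transform also removes skewness, and its normal approximation holds uniformly in the correlation $\rho$. For the estimator with estimated scales and the spatial median, we show that $h$ has the first property and is essentially the only transformation that has it. The second property fails: asymptotic normality holds if and only if $n\sqrt{1-\rho^2}\to\infty$. At the critical rate, the limit is an explicit functional of a Poisson process. It does not depend on the elliptical generator, but it does depend on whether $n$ is even or odd. Along odd sample sizes, the worst-case coverage of the nominal 95% confidence interval tends to zero. A small enlargement of the interval restores uniform validity.

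*Keywords:* Edgeworth expansion, Fisher's $z$-transform, Poisson process, spatial median, spatial sign covariance matrix

*MSC:* 62H20, 62E20, 62G35

## 1. Introduction

For $x\in\mathbb R^2$, write $s(x)=x/|x|$ for the spatial sign, with $s(0)=0$. Let $Z=(U,V)$ have a spherically symmetric density $f$, and let $X_1,\dots,X_n$ be independent copies of a non-singular affine image of $Z$. Their law is elliptical. We denote by $\rho\in(-1,1)$ its generalized correlation coefficient, i.e., the correlation read off from the shape matrix.

The *two-stage spatial sign correlation* $\hat\rho_n$ of Dürre, Vogel and Fried (2015) is computed as follows. Each coordinate is divided by a scale estimate, and the rescaled data are centered at their spatial median. Averaging $ss^T$ over the resulting spatial signs gives the spatial sign covariance matrix $S_n=(\hat s_{ij})$ of Visuri, Koivunen and Oja (2000). The defining formula (Dürre and Vogel, 2016, Eq. (2)) can then be written as

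$$\frac{\hat\rho_n}{\sqrt{1-\hat\rho_n^2}}=\frac{2\operatorname{Re}w}{1-|w|^2},\qquad w=2\hat s_{12}+i(2\hat s_{11}-1).\tag{1}$$

Dürre and Vogel (2016) proved that, for fixed $\rho$,

$$T_n=\sqrt n\,\{h(\hat\rho_n)-h(\rho)\}\xrightarrow{d}N(0,1),\qquad h(x)=\sqrt2\arcsin\frac{x}{1+\sqrt{1-x^2}}.\tag{2}$$

Their expression for $h$ looks different, but both vanish at $0$ and have derivative $\{(1-x^2)^2+(1-x^2)^{3/2}\}^{-1/2}$. They observed that intervals based on (2) are very accurate for $\rho=0$ and $\rho=0.5$, even at $n=10$. They also noted that $h$, unlike Fisher's $z$-transform, is bounded.

Variance stabilization is only one of the merits of the $z$-transform under normality. It also removes the leading skewness of the sample correlation, and its normal approximation does not deteriorate as $|\rho|\to1$ (Fisher, 1921; Hotelling, 1953; Konishi, 1981). Neither property follows from variance stabilization. For the Poisson distribution, for example, the square root stabilizes the variance, whereas the power $2/3$ removes skewness (cf. Efron, 1982). We determine whether $h$ has these two further properties.

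To our knowledge, the existing theory for $\hat\rho_n$ is of first order and for fixed $\rho$. It builds on Dürre, Vogel and Tyler (2014), who showed that estimating the location is asymptotically negligible. Magyar and Tyler (2014) showed that the spatial sign covariance matrix loses efficiency at nearly singular shapes, letting $n\to\infty$ first. Archakov (2026) gives exact intervals based on other angular statistics for known center and equal scales, and first-order results for estimated scales.

The article has two main sections. Section 2 shows that $h$ removes skewness (Theorem 1), finds the exact range of validity of (2) (Theorem 2), and gives the limit law at the edge of that range (Theorem 3). Section 3 draws the consequences for confidence intervals. The proofs are collected in the Appendix.

## 2. Asymptotic results

The same location invariant and scale equivariant estimator $\hat\sigma_n$ is applied to both margins. We use the following conditions.

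- **(C1)** The density $f$ is Lipschitz, and $f(z)+|\nabla f(z)|\le C(1+|z|)^{-2-\varepsilon}$ almost everywhere for some $C,\varepsilon>0$.
- **(C2)** $\hat\sigma_n(U_1,\dots,U_n)=\sigma+O_P(n^{-1/2})$ for some $\sigma>0$, where the $U_j$ are independent copies of $U$.
- **(C3)** $\hat\sigma_n(U_1,\dots,U_n)/\sigma=1+n^{-1}\sum_j\chi(U_j)+R_n$, where $\chi$ is bounded, $E\chi(U)=0$, and $P(|R_n|>n^{-1/2-\eta})=o(n^{-1/2})$ for some $\eta>0$.

**Condition (C1)** holds for the normal distribution and all $t$-distributions, including the Cauchy distribution.

**Condition (C2)** is all that Theorems 2 and 3 require of the scale estimator. It does not involve $\rho$.

**Condition (C3)** implies (C2) and is used only for Theorem 1 and Corollary 1. Under (C1), it holds for the median absolute deviation (MAD) and for the $Q_n$ of Rousseeuw and Croux (1993); see Lemma A3.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The first result says that, to order $n^{-1/2}$, the law of $T_n$ is a shifted normal law.

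**Theorem 1.** *Assume (C1) and (C3), and fix $\rho$. There is a constant $b=b(\rho,f,\chi)$ such that*

$$\sup_x\big|P(T_n\le x)-\Phi(x-b/\sqrt n)\big|=o(n^{-1/2}).$$

**Corollary 1.** *Under the same conditions, let $g$ be twice continuously differentiable with $g'>0$, and put $\tilde h=g\circ h$. For every $x$,*

$$P\left(\sqrt n\,\frac{\tilde h(\hat\rho_n)-\tilde h(\rho)}{g'(h(\rho))}\le x\right)=\Phi(x)-\frac{\phi(x)}{\sqrt n}\left\{b+\frac{g''(h(\rho))}{2g'(h(\rho))}\,x^2\right\}+o(n^{-1/2}).$$

*Hence the skewness term vanishes for all $\rho$ if and only if $\tilde h$ is an affine function of $h$.*

**Remark 1.**

(I) The generator and the estimation of location and scales enter only through the shift $b$, which is given in (A.12). Fisher's transform also leaves a shift of this order. We do not claim that $b$ is distribution-free.

(II) The usual Edgeworth theory for smooth statistics does not apply. An observation within distance $n^{-1/2}$ of the center can change its sign completely when the center is estimated. This moves $T_n$ by an amount of order $n^{-1/2}$, which is the order under study.

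We now keep $f$ fixed and let $\rho=\rho_n$ vary with $n$. Put

$$\kappa(\rho)=\sqrt{\frac{1-|\rho|}{1+|\rho|}},\qquad \lambda_n=n\,\kappa(\rho_n).$$

The number $\lambda_n$ lies between $\frac12n\sqrt{1-\rho_n^2}$ and $n\sqrt{1-\rho_n^2}$ and acts as an effective sample size. Let $T_n^0$ be the version of $T_n$ that uses the true center and scales.

**Theorem 2.** *Assume (C1) and (C2).*

*(I) $T_n\xrightarrow{d}N(0,1)$ if and only if $\lambda_n\to\infty$.*

*(II) If $\lambda_n\to\infty$ and $n(1-\rho_n^2)\to0$, then $(T_n,T_n^0)$ converges in distribution to a pair of independent standard normal variables.*

For fixed $\rho$, (2) is proved by showing $T_n-T_n^0=o_P(1)$. By part (II), this equivalence fails well before asymptotic normality does, so part (I) needs a different argument.

The main result concerns the critical rate, at which $1-\rho_n$ is of order $n^{-2}$. Let

$$\Delta(x)=\operatorname{sgn}(x)-\frac{x}{\sqrt{1+x^2}},$$

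and let $\varpi$ be the function of period 2 with $\varpi(x)=x(2-x)$ on $[0,2]$.

**Theorem 3.** *Assume (C1) and (C2). Let $\rho_n\to1$ with $\lambda_n\to\lambda\in(0,\infty)$, where $n$ runs through the even numbers ($\nu=0$) or the odd numbers ($\nu=1$). Then*

$$T_n\xrightarrow{d}\sqrt8\,\Big(\sqrt\lambda-\sqrt{\Sigma_{\lambda,\nu}}\Big),\qquad
\Sigma_{\lambda,\nu}=\sum_{x\in\Pi}\frac1{1+x^2}+\varpi\Big(\nu+\sum_{x\in\Pi}\Delta(x)\Big),\tag{3}$$

*where $\Pi$ is a homogeneous Poisson process on $\mathbb R$ with intensity $\lambda/\pi$. For $\rho_n\to-1$, the limit changes sign.*

**Remark 2.**

(I) Both series converge absolutely, since $|\Delta(x)|\le1/(1+x^2)$. The first series is the limit one obtains with known center. The spatial median acts like one additional point, placed so that the signs balance. Its effect is of first order, and yet the limit is free of $f$.

(II) The parity effect has an elementary cause. The function $\varpi$ is a concave increasing function of the distance to $2\mathbb Z$, so it is even and subadditive. If $n$ unit vectors sum to zero and $c_1,\dots,c_n$ are their components in some direction, then

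$$\sum_j(1-c_j^2)=\sum_j\varpi(1+c_j)\ge\varpi(n).$$

Thus, for odd $n$, both eigenvalues of $S_n$ are at least $1/n$, unless the spatial median is an observation.

(III) In Theorem 3, the spatial median is an observation with probability tending to zero. The result therefore does not depend on the convention $s(0)=0$.

(IV) We prove no rate of convergence. One step uses a sum that diverges only logarithmically, so (3) should not be taken as a small-sample approximation.

## 3. Coverage probabilities

With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, the confidence interval based on (2) is

$$I_n=\{r\in[-1,1]:\sqrt n\,|h(\hat\rho_n)-h(r)|\le z_\alpha\}.$$

Choose $a_n\to\infty$ with $a_n=o(n)$, e.g., $a_n=\log n$. Let $J_n^\pm=\{r:\pm r>0,\ n\kappa(r)\le a_n\}$. These are intervals of length $O(a_n^2/n^2)$ at the two ends of $[-1,1]$. Define $I_n^*$ by joining $J_n^+$ or $J_n^-$ to $I_n$ whenever that set contains $\hat\rho_n$.

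**Corollary 2.** *Assume (C1) and (C2).*

*(I) $P(\rho\in I_n)\to1-\alpha$ uniformly over all $\rho$ with $n\kappa(\rho)\ge a_n$.*

*(II) Let $z_\alpha<\sqrt8$, let $n$ be odd, and let $\lambda_n\to\lambda$ with $0<\lambda<(1-z_\alpha/\sqrt8)^2$. Then $P(\rho_n\in I_n)\to0$.*

*(III) Let $\alpha=0.05$, let $n$ be even, and let $\lambda_n\to1/4$. Then $\limsup P(\rho_n\in I_n)<0.91$.*

*(IV) $\liminf_n\inf_{|\rho|<1}P(\rho\in I_n^*)\ge1-\alpha$.*

Part (II) applies to all nominal levels up to 99.5%. At the 95% level it covers $0<\lambda\le0.094$. By part (III), the lack of uniformity is not confined to odd sample sizes. For fixed $\rho$, the intervals $I_n^*$ and $I_n$ agree with probability tending to one.

## 4. Conclusion

In the interior of the parameter space, the analogy between $h$ and Fisher's transform extends to second order. The same function stabilizes the variance and removes skewness, for every generator satisfying (C1) and with location and scales estimated.

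The analogy ends where the boundedness of $h$ takes effect, at distance of order $n^{-2}$ from $\pm1$. There the estimator is governed by a few observations near the center. It remains asymptotically distribution-free, but its limit is non-normal and depends on the parity of $n$. This concerns only almost perfectly correlated data, and the interval is easily corrected for it.

## Appendix A. Proofs

### A.1. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$, write $s=s_1+is_2$, and denote the real inner product by $\langle\cdot,\cdot\rangle$. Constants $c,C>0$ may change from line to line. By equivariance we may take $\rho\ge0$ and, with $\kappa=\kappa(\rho)$,

$$X_j=(U_j+\kappa V_j,\ U_j-\kappa V_j)/\sqrt{1+\kappa^2},$$

where the $Z_j=U_j+iV_j$ are independent with density $f$.

Let $\hat\sigma_1,\hat\sigma_2$ be the two scale estimates, and put

$$a=\frac{\hat\sigma_1-\hat\sigma_2}{\hat\sigma_1+\hat\sigma_2},\qquad\hat\beta=2\arctan a,\qquad\omega=ie^{i\hat\beta}.$$

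Both margins have the law of $U$. Hence (C2) gives $\hat\beta=O_P(n^{-1/2})$ along every sequence $\rho_n$.

The isometry $x\mapsto\{x_1+x_2+i(x_1-x_2)\}/\sqrt2$ maps the standardized observations to a common positive multiple of

$$U_j-a\kappa V_j+i(\kappa V_j-aU_j)=(1-ia)\zeta_j,\qquad\zeta_j=U_j+\kappa\omega V_j.$$

The image of a unit vector $x$ has square $2x_1x_2+i(2x_1^2-1)$. So, if $\hat\tau$ is the spatial median of the $\zeta_j$,

$$w=e^{-i\hat\beta}\,\frac1n\sum_j s(\zeta_j-\hat\tau)^2.\tag{A.1}$$

Almost surely at most one $\zeta_j$ equals $\hat\tau$. For this *exceptional* observation, $s(0)$ in (A.1) is to be read as a square root of $-ie^{i\hat\beta}$, in agreement with (1). We repeatedly use

$$|s(z)-s(z')|\le2|z-z'|/|z|.\tag{A.2}$$

Let $y=(1-\kappa)/(1+\kappa)$, so that $h(\rho)=\sqrt2\arcsin y$. Then

$$W_0(Z):=s(U+i\kappa V)^2=\frac{Z/\bar Z+y}{1+yZ/\bar Z},$$

and $Z/\bar Z$ is uniform on the circle. This is the wrapped Cauchy representation of Kent and Tyler (1988). The mean value property gives $EW_0^k=y^k$ for $k\ge1$. Put

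$$\varsigma^2=(1-y^2)/2,\qquad\gamma=y/(4\varsigma),\qquad\xi=(\operatorname{Re}W_0-y)/\varsigma.$$

From $E(\operatorname{Re}W_0)^2=(1+y^2)/2$ and $E(\operatorname{Re}W_0)^3=(3y+y^3)/4$ we get

$$E\xi=0,\qquad E\xi^2=1,\qquad E\xi^3=-6\gamma.\tag{A.3}$$

Expanding (1) at $y$, with $w-y=w_1+iw_2$, gives

$$h(\hat\rho_n)-h(\rho)=\frac{w_1}\varsigma+\gamma\frac{w_1^2}{\varsigma^2}+\frac{\rho\,w_2^2}{2\varsigma}+O(|w-y|^3).\tag{A.4}$$

Theorem 1 rests on the fact that the same $\gamma$ appears in (A.3) and (A.4).

**Lemma A1.** *Let $z_1,\dots,z_n\ne0$ have a spatial median $\tau\ne0$, and let $e=s(\tau)$. Then*

$$\min(1,|\tau|)\sum_j\frac{\langle s(z_j),ie\rangle^2}{1+|z_j|}\le2\Big\langle\sum_js(z_j),e\Big\rangle.$$

*Proof.* Put $r=\min(1,|\tau|)$. From $|z-re|^2-(|z|-r\langle s(z),e\rangle)^2=r^2\langle s(z),ie\rangle^2$ we obtain

$$|z-re|-|z|+r\langle s(z),e\rangle\ge\frac{r^2\langle s(z),ie\rangle^2}{2(1+|z|)}.$$

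Sum over the $z_j$, and use $\sum|z_j-re|\le\sum|z_j|$, which holds by convexity. ∎

### A.2. Correlations away from the boundary

In this subsection, $\kappa$ is bounded away from $0$. We write *w.h.p.* for "outside an event of probability $o(n^{-1/2})$" and *w.o.p.* for "outside an event of probability $O(n^{-A})$ for every $A$". The symbol $\tilde O$ hides powers of $\log n$.

For $\theta=(\beta,t)\in\mathbb R^3$ with $t=p+iq$, and for $z=u+iv$, put

$$s^\theta(z)=s\big(u-p+\kappa ie^{i\beta}(v-q)\big),\qquad W_\theta=e^{-i\beta}(s^\theta)^2.$$

Define $\hat\theta=(\hat\beta,\hat p+i\hat q)$ by $\hat\tau=\hat p+\kappa\omega\hat q$.

Choose two small discs, in orthogonal directions from the origin, on which $f>0$. W.o.p. each contains at least $cn$ of the $Z_j$. On this event, for small $\hat\beta$, Lemma A1 and (A.2) give

$$\min(1,|\hat\theta|)\le C\Big(\Big|\frac1n\sum_js^0(Z_j)\Big|+|\hat\beta|\Big).\tag{A.5}$$

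Let $\psi_\theta$ stand for $s^\theta$ or $W_\theta$, let $\dot\psi_\theta$ be its gradient in $\theta$, and let $m(\theta)=E\psi_\theta(Z)$. For $|\theta|\le1/2$, the derivatives of order $l$ are bounded by $C(1+|z-t|^{-l})$, and derivatives in $\beta$ do not increase the singularity. Treating $|z-t|\ge2|\vartheta|$ and $|z-t|<2|\vartheta|$ separately, we find, for parameters in this ball,

$$|\psi_{\theta+\vartheta}(z)-\psi_\theta(z)-\vartheta^T\dot\psi_\theta(z)|\le C|\vartheta|^{3/2}(1+|z-t|^{-3/2}),\tag{A.6}$$

$$\int|\dot\psi_{\theta+\vartheta}-\dot\psi_\theta|\,(f+|\nabla f|)\,dz\le C|\vartheta|^{1/2}.\tag{A.7}$$

The use of inverse moments of order $3/2$ follows Dürre, Vogel and Tyler (2014). One $t$-derivative of $m$ can be moved onto $f$. Hence (A.7), together with its analogue for $\partial_\beta\psi_\theta$, shows that the second derivatives of $m$ are Hölder continuous of order $1/2$. Put

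$$D_\theta=\psi_\theta-\psi_0-m(\theta)+m(0).$$

**Lemma A2.** *Let $k\le n$ and $1/n\le d\le r/2\le1$. W.o.p., for all $\theta$ and $\theta'=(\beta',t')$ of norm at most $1/2$ with $|\theta-\theta'|\le d$,*

$$\Big|\sum_{j\le k}(D_\theta-D_{\theta'})(Z_j)\Big|\le C\Big[\Big(d\sqrt k+\frac dr\Big)\log^2n+kr^2+\#\{j\le k:|Z_j-t'|\le2r\}\Big].$$

*Proof.* Multiply $\psi_\theta-\psi_{\theta'}$ by the piecewise linear function of $|z-t'|$ that is $0$ below $r$ and $1$ above $2r$. The last two terms bound the resulting change in the centered sum. The product is bounded by $Cd/r$, has second moment at most $Cd^2\log n$, and is $Cn$-Lipschitz in $(\theta,\theta')$. Bernstein's inequality and a union bound over a net of mesh $n^{-3}$ give the first term. ∎

The next lemma records the classical representations of Bahadur (1966) and Choudhury and Serfling (1988) with the error probability that we need.

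**Lemma A3.** *Under (C1), the MAD and the $Q_n$ satisfy (C3).*

*Proof.* Let $G_n$ be the empirical distribution function of the $U_j$ for the MAD, and of the $|U_i-U_j|$, $i<j$, for the $Q_n$. Let $G=EG_n$. The density of $G$ is Lipschitz and positive near the relevant quantiles, because the density of $U$ is Lipschitz and is positive at $u$ whenever $P(|Z|>|u|)>0$.

Bernstein's inequality holds for U-statistics of degree two with $n$ replaced by $\lfloor n/2\rfloor$ (Hoeffding, 1963, Section 5). Together with monotonicity, it shows that w.o.p. $G_n-G$ is uniformly $\tilde O(n^{-1/2})$, with increments $\tilde O(n^{-3/4})$ over intervals of length $\tilde O(n^{-1/2})$.

Up to $O(1/n)$, the estimators solve $G_n(Q_n)=1/4$, respectively $G_n(M)=G_n(M+\mathrm{MAD})-G_n(M-\mathrm{MAD})=1/2$, with $M$ the median. Their errors are therefore linear in values of $G_n-G$ at fixed points, up to $\tilde O(n^{-3/4})$. For the $Q_n$, the degenerate part of the Hoeffding decomposition has variance $O(n^{-2})$. Chebyshev's inequality gives (C3) with $\eta=1/7$. ∎

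**Proof of Theorem 1.** We may assume $\eta\le1/10$.

*Step 1: linearization of $\hat\theta$.* By (C3), w.h.p.

$$\hat\beta=\frac1n\sum_j\{\chi(X_j^{(1)})-\chi(X_j^{(2)})\}+O(n^{-1/2-\eta}),$$

and so $\hat\theta=\tilde O(n^{-1/2})$ by (A.5). The spatial median satisfies $|\sum s^{\hat\theta}(Z_j)|\le1$. Lemma A2 with $\psi_\theta=s^\theta$, $\theta'=0$ and $r=2d=\tilde O(n^{-1/2})$ turns this into

$$n^{-1}\sum_j s^0(Z_j)+m(\hat\theta)=\tilde O(1/n).$$

Here $m(\beta,0)=0$, and the $t$-derivative of $m$ at $0$ is the invertible matrix $-E[\{I-s^0(s^0)^T\}/|U+i\kappa V|]\operatorname{diag}(1,\kappa)$. Hence w.h.p.

$$\hat\theta=\frac1n\sum_j\ell(Z_j)+O(n^{-1/2-\eta}),$$

where $\ell$ is bounded and centered, and its $t$-part is a linear image of $s^0$.

From now on, $m$ and $D$ refer to $\psi=W$. The function $\operatorname{Im}W_0$ and the $\beta$-components of $\ell$ and $\operatorname{Re}\dot W_0$ are odd under $z\mapsto\bar z$. The $t$-components are odd under $z\mapsto-z$. As $\xi$ is even under both maps,

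$$E\xi\ell=0,\quad E\xi\operatorname{Im}W_0=0,\quad E\xi\operatorname{Re}\dot W_0=0,\quad\operatorname{Re}\nabla m(0)=0.\tag{A.8}$$

*Step 2: stochastic expansion.* We set aside a block of observations for smoothing, a device familiar from U-statistics (e.g. Bickel, Götze and van Zwet, 1986). Let $k=\lfloor n^{1-2\eta}\rfloor$ and

$$L_1=n^{-1/2}\sum_{j\le k}\xi(Z_j),\qquad L_2=n^{-1/2}\sum_{j>k}\xi(Z_j),$$

$$\theta'=(\beta',t')=\frac1n\sum_{j>k}\ell(Z_j),\qquad\Gamma=n^{-1/2}\sum_{j>k}(\operatorname{Im}W_0,\ell)(Z_j).$$

W.h.p., $\hat\theta-\theta'=\tilde O(n^{-1/2-\eta})$ and $\theta'=\tilde O(n^{-1/2})$. Put $r_\pm=n^{-1/2\pm\eta/2}$ and

$$K=\#\{j\le k:|Z_j|\le2r_+\}+\#\{j>k:|Z_j-t'|\le2r_-\}.$$

Apply Lemma A2 to $(\hat\theta,\theta')$ with all observations and $r=r_-$. Apply it again to $(\theta',0)$ with the first $k$ observations and $r=r_+$. The counting terms are at most $K$, which also counts an exceptional observation. So w.h.p.

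$$nw=\sum_j\{W_0(Z_j)-y\}+n\,m(\hat\theta)+\sum_{j>k}D_{\theta'}(Z_j)+O(K+n^{-\eta/3}).$$

Moreover, $K$ and $\sum_{j>k}D_{\theta'}(Z_j)$ are $\tilde O(1)$ w.o.p., by binomial tail bounds and Lemma A2 with $r=2d$.

Inserting this in (A.4) and using (A.8), we get w.h.p.

$$T_n=L_1+L_2+n^{-1/2}\{Q+O(K+n^{-\eta/3})\},\tag{A.9}$$

where

$$Q=\gamma L_2^2+\Psi(\Gamma)+\varsigma^{-1}\sum_{j>k}\operatorname{Re}D_{\theta'}(Z_j),$$

$$2\varsigma\,\Psi(v,\theta)=\theta^T\operatorname{Re}\nabla^2m(0)\,\theta+\rho\{v+\theta^T\operatorname{Im}\nabla m(0)\}^2.$$

*Step 3: smoothing.* The variable $\xi(Z)$ is bounded and has a density. By (A.3) and the classical Edgeworth expansion (Feller, 1971, XVI.4), uniformly in $x$,

$$P\Big(l^{-1/2}\sum_{j\le l}\xi(Z_j)\le x\Big)=\Phi(x)+\gamma l^{-1/2}(x^2-1)\phi(x)+O(1/l).\tag{A.10}$$

Let $F$ be the resulting two-term approximation to the distribution function of $L_1$. Its error is $O(1/k)=o(n^{-1/2})$, and its $l$th derivative is $O(n^{l\eta})$.

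Now $L_1$ depends only on the directions of $Z_1,\dots,Z_k$, whereas $(L_2,Q,K)$ involves these observations only through their lengths. So $L_1$ is independent of $(L_2,Q,K)$.

Let $Q_\pm=Q\pm C(K+n^{-\eta/3})$. These variables are $O(n)$ always and $\tilde O(1)$ w.o.p., so $EQ_\pm^2=\tilde O(1)$. By (A.9), up to $o(n^{-1/2})$, the probability $P(T_n\le x)$ lies between the two numbers

$$EF(x-L_2-n^{-1/2}Q_\pm)=P(L_1+L_2\le x)-n^{-1/2}E[H(L_2)Q_\pm]+o(n^{-1/2}),\tag{A.11}$$

where $H=F'(x-\cdot)$. All estimates here and below are uniform in $x$.

*Step 4: evaluation of $E[H(L_2)Q_\pm]$.* Replace the summands of $(L_2,\Gamma)$ one at a time by Gaussian vectors with the same covariance. By Taylor's formula, this changes $E[H(L_2)\{\gamma L_2^2+\Psi(\Gamma)\}]$ by $O(n^{4\eta-1/2})$. After the replacement, $L_2$ and $\Gamma$ are independent by (A.8). Since $\int F'=1$, $\int|F'|=O(1)$ and $\int|vF'(v)|\,dv\to0$, we obtain

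$$E[H(L_2)\{\gamma L_2^2+\Psi(\Gamma)\}]\to\phi(x)\{\gamma x^2+E\Psi(\operatorname{Im}W_0,\ell)\}.$$

Likewise $EH(L_2)\to\phi(x)$. Also $E|H(L_2)|=O(1)$ by the Berry–Esseen theorem, since $|H|$ has integral $O(1)$ and total variation $O(n^\eta)$.

Let $L^-$ and $\theta^-=(\beta^-,t^-)$ be $L_2$ and $\theta'$ without their $n$th summands. The first count in $K$ is independent of $L_2$ and has mean $O(kr_+^2)=O(n^{-\eta})$. For the second count, $|Z_n-t'|\le2r_-$ implies $|Z_n-t^-|\le3r_-$, and $H(L_2)-H(L^-)=O(n^{2\eta-1/2})$. By exchangeability,

$$E[|H(L_2)|K]=O(n^{-\eta}+nr_-^2)=O(n^{-\eta}).$$

The sum over $D$ contributes $\varsigma^{-1}(n-k)E[H(L_2)\operatorname{Re}D_{\theta'}(Z_n)]$. We may assume $|\theta^-|\le1/4$, which holds w.o.p. Let $E_n$ integrate over $Z_n$ only, and recall that $\theta'=\theta^-+\ell(Z_n)/n$. As $E_nD_{\theta^-}(Z_n)=0$ and $E\ell=0$, the bounds (A.6) and (A.7) give

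$$nE_nD_{\theta'}(Z_n)=E[\ell^T\dot W_0]+O(|\theta^-|^{1/2}+n^{-1/2}).$$

By (A.6) at $\theta=0$ and (A.8),

$$E_n[\xi(Z_n)\operatorname{Re}D_{\theta'}(Z_n)]=O(|\theta^-|^{3/2}+n^{-1}),\qquad E_n|D_{\theta'}(Z_n)|=O(|\theta^-|+n^{-1}).$$

Finally, $H(L_2)=H(L^-)+n^{-1/2}\xi(Z_n)H'(L^-)+O(n^{3\eta-1})$ and $E|\theta^-|^2=O(1/n)$. Combining these estimates,

$$(n-k)E[H(L_2)\operatorname{Re}D_{\theta'}(Z_n)]=\frac{n-k}{n}\,EH(L^-)\,E[\ell^T\operatorname{Re}\dot W_0]+O(n^{2\eta-1/4}).$$

Insert these results, and (A.10) with $l=n$, into (A.11). The terms $\gamma x^2\phi(x)$ cancel, leaving $\Phi(x)-n^{-1/2}b\,\phi(x)+o(n^{-1/2})$ with

$$b=\gamma+E\Psi(\operatorname{Im}W_0,\ell)+\varsigma^{-1}E[\ell^T\operatorname{Re}\dot W_0].\tag{A.12}$$

For negative $\rho$, reflection gives $b(\rho)=-b(-\rho)$. ∎

**Proof of Corollary 1.** For fixed $x$ and large $n$, the event in question is $\{T_n\le x_n\}$, where

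$$x_n=x-\frac{g''(h(\rho))}{2g'(h(\rho))}\frac{x^2}{\sqrt n}+o(n^{-1/2}).$$

Now apply Theorem 1. ∎

### A.3. Correlations near the boundary

Let $\kappa=\kappa(\rho_n)\to0$. Let $M=U_{j_0}$ be the order statistic of rank $\lceil n/2\rceil$ among the $U_j$, and put

$$x_j=(U_j-M)/\kappa,\qquad z_j=x_j+iV_j.$$

Formula (A.1) is unchanged by a common shift and dilation of the $\zeta_j$. From now on, therefore, $\zeta_j=x_j+\omega V_j$, and $\hat\tau$ is the spatial median of these points. Write $\hat\tau=\hat p+\omega\hat q$ and $\hat t=\hat p+i\hat q$. For $z=x+iv$ and $\zeta=x+\omega v$,

$$|s(\zeta)-s(z)|\le2|\hat\beta|\,|s_2(z)|,\qquad s_2(\zeta)=s_2(z)\{1+O(|\hat\beta|)\}.\tag{A.13}$$

We will also use $|s_1(z)-\operatorname{sgn}x|\le s_2(z)^2$ and $\sum_j\operatorname{sgn}x_j\in\{0,1\}$. By *sign symmetry* we mean that, given all $U_j$ and $|V_j|$, the signs of the $V_j$ are independent and symmetric.

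With the convention of (A.1), put

$$\Sigma_n=\sum_js_2(\zeta_j-\hat\tau)^2,\qquad B_n=\sum_j(s_1s_2)(\zeta_j-\hat\tau),$$

so that $w=e^{-i\hat\beta}(1-2\Sigma_n/n+2iB_n/n)$. Let

$$\delta=\frac{1-y}2=\frac\kappa{1+\kappa}=Es_2(U+i\kappa V)^2,$$

and define $\hat\delta$ by $h(\hat\rho_n)=\sqrt2\arcsin(1-2\hat\delta)$. Then

$$T_n=\sqrt{8n}\,\big(\arcsin\sqrt\delta-\arcsin\sqrt{\hat\delta}\big).\tag{A.14}$$

With $d=\Sigma_n/n$, formula (1) reads

$$\frac{\hat\delta(1-\hat\delta)}{1-2\hat\delta}=\frac{d(1-d)-B_n^2/n^2}{(1-2d)\cos\hat\beta+2(B_n/n)\sin\hat\beta}.$$

The function on the left has derivative at least 1 on $[0,1/2)$. Therefore

$$\Sigma_n=o_P(n)\ \text{ and }\ B_n=o_P(\sqrt n)\quad\Longrightarrow\quad n\hat\delta=\Sigma_n+o_P(1).\tag{A.15}$$

Let $f_1$ be the density of $U$, and let $\bar f(v)=C(1+|v|)^{-2-\varepsilon}$ with the constants of (C1). For a function $g$, which may depend on $n$ and $M$, put

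$$\mathcal S(g)=\sum_{j\ne j_0}g(z_j),\qquad\|g\|=\iint|g(x+iv)|\,\bar f(v)\,dx\,dv.$$

Integrating over $x$ first shows that this norm is finite for $|s_2|^{3/2}$, $s_2^2$, $|z|^{-3/2}$ and $|\nabla s_2^2|=2|xv|/|z|^3$. Polar coordinates give

$$\int|v|f(0,v)\,dv=1/\pi.\tag{A.16}$$

**Lemma A4.** *Given $M$, the variable $\mathcal S(g)$ is distributed as a sum of $n-1$ independent terms, and*

$$E[\mathcal S(g)\mid M]=\lambda_n\iint g(x+iv)f(\kappa x,v)\,dx\,dv+\lambda_n\|g\|\,O_P(n^{-1/2}),$$

*uniformly in $g$. In particular, $\mathcal S(g)=O_P(\lambda_n\|g\|)$.*

*Proof.* Since $f_1$ is continuous and positive at $0$, we have $M=O_P(n^{-1/2})$. Given $M$, the observations on its two sides form independent samples of sizes $n/2+O(1)$ from $f$ restricted to the two half-planes. These have masses $1/2+O(|M|)$. So the $z_j$ have conditional intensity $\lambda_n\{1+O_P(n^{-1/2})\}f(M+\kappa x,v)$. Finally, $|f(M+\kappa x,v)-f(\kappa x,v)|\le|M|\bar f(v)$. ∎

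By (A.13), Hölder's inequality and Lemma A4,

$$\sum_j|s(\zeta_j)-s(z_j)|\le2|\hat\beta|n^{1/3}\{1+\mathcal S(|s_2|^{3/2})\}^{2/3}=O_P\big(n^{-1/6}(1+\lambda_n)^{2/3}\big).\tag{A.17}$$

We also use the inequality $E|\sum Y_j|^{3/2}\le2\sum E|Y_j|^{3/2}$ for independent centered $Y_j$ (von Bahr and Esseen, 1965).

**Proof of Theorem 2.** If $\lambda_n$ is bounded along a subsequence, then (A.14) bounds $T_n$ above by a constant along it. This proves necessity.

Now let $\lambda_n\to\infty$. By passing to subsequences, we may assume that $\kappa$ converges.

If its limit is positive, we use the notation of A.2. By (A.5), $\hat\theta=O_P(n^{-1/2})$. By (A.6),

$$w=\frac1n\sum_jW_0(Z_j)+\hat\theta^T\frac1n\sum_j\dot W_0(Z_j)+O_P(n^{-3/4}).$$

The second average is $O_P(1)$, and its real part is $o_P(1)$ by (A.8) and the von Bahr–Esseen inequality. So (A.4) gives $T_n=n^{-1/2}\sum\xi(Z_j)+o_P(1)$, and the central limit theorem applies.

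For the rest of the proof, let $\kappa\to0$.

*Step 1: the spatial median.* By sign symmetry, $\sum s_2(z_j)=O_P(\sqrt{\lambda_n})$. The function $s_1-\operatorname{sgn}x$ is odd in $x$ and dominated by $s_2^2$. Lemma A4 shows that its sum has conditional mean $O_P(\lambda_nn^{-1/2})$ and conditional variance $O_P(\lambda_n)$. With (A.17), it follows that $\sum s(\zeta_j)=O_P(\sqrt{\lambda_n})$.

Choose $v_0>0$ with $f(0,v_0)>0$. By Lemma A4 and Chebyshev's inequality, small discs around $\pm v_0+iv_0$ each contain at least $c\lambda_n$ of the $z_j$, with probability tending to one. Lemma A1 now gives $\hat t=O_P(\lambda_n^{-1/2})$.

*Step 2: removing $\hat t$ and $\hat\beta$.* As in (A.6),

$$|s_2(z-t)^2-s_2(z)^2+\langle t,\nabla s_2^2(z)\rangle|\le C(|t|/|z|)^{3/2}.$$

The gradient is odd and bounded by $1/|z|$. Lemma A4 and the von Bahr–Esseen inequality thus give $\mathcal S(\nabla s_2^2)=O_P(\lambda_n^{2/3})$. The remainders sum to $O_P(\lambda_n^{1/4})$. With (A.13),

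$$\Sigma_n=\mathcal S(s_2^2)+O_P(\lambda_n^{1/4}+\lambda_nn^{-1/2})=\mathcal S(s_2^2)+o_P(\sqrt{\lambda_n}).$$

By (A.2) and (A.13),

$$|B_n|\le\Big|\sum_j(s_1s_2)(z_j)\Big|+C\Big\{|\hat\beta|\sqrt{n\Sigma_n}+|\hat t|\,\mathcal S(|z|^{-1})+1\Big\}.$$

The first two terms are $O_P(\sqrt{\lambda_n})$, the first by sign symmetry. By Hölder's inequality, the third is $O_P(n^{1/3}\lambda_n^{1/6})$. All are $o_P(\sqrt n)$, so (A.15) applies.

*Step 3: the limit.* By Lemma A4, $\mathcal S(s_2^2)$ has conditional mean $n\delta+o_P(\sqrt{\lambda_n})$. The squared conditional means of its summands add up to $O_P(n\kappa^2)$. By (A.16), its conditional variance is therefore

$$\lambda_n\iint\frac{v^4}{(x^2+v^2)^2}f(0,v)\,dx\,dv+o_P(\lambda_n)=\frac{\lambda_n}2+o_P(\lambda_n).$$

The summands are bounded, so the Lindeberg theorem applies conditionally on $M$. By (A.14),

$$T_n=-\frac{\mathcal S(s_2^2)-n\delta}{\sqrt{\lambda_n/2}}+o_P(1)\xrightarrow{d}N(0,1).$$

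*Step 4: part (II).* Put $g(z)=s_2(z+M/\kappa)^2$. For the true center and scales, the analogue of $\Sigma_n$ is $\mathcal S(g)+O(1)$, and that of $B_n$ is $O_P(\sqrt{\lambda_n})$ by sign symmetry. Since $|f(\kappa x-M,v)-f(\kappa x,v)|\le|M|\bar f(v)$, Step 3 holds for $T_n^0$ with $g$ in place of $s_2^2$.

The conditional covariance of $\mathcal S(g)$ and $\mathcal S(s_2^2)$ is $O_P(\lambda_n\|gs_2^2\|+n\kappa^2)$. As $\sqrt nM$ has a non-degenerate normal limit and $\sqrt n\kappa\to0$, we have $|M|/\kappa\to\infty$ in probability. Hence $\|gs_2^2\|=o_P(1)$ by dominated convergence. The bivariate Lindeberg theorem gives the claim. ∎

**Lemma A5.** *If $\lambda_n$ is bounded, then $\hat\tau=O_P(1/\lambda_n)$, $\Sigma_n=O_P(1)$ and $n\hat\delta=\Sigma_n+o_P(1)$.*

*Proof.* For fixed $k$, let $I$ index the $2k+1$ observations whose $U$-ranks are within $k$ of that of $M$. Central spacings are $O_P(1/n)$, and the conditional density of $V$ given $U=u$ is at most $C\bar f$ for $u$ near $0$. Hence $\mu:=\max_I|\zeta_j|=O_P(1/\lambda_n)$.

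The sum $A=\sum_{j\notin I}s(\zeta_j)$ is bounded in probability, uniformly in $k$. Indeed, up to (A.17), its real part is at most $1+\mathcal S(s_2^2)$ in modulus. Its imaginary part is conditionally centered with variance at most $\mathcal S(s_2^2)$, by sign symmetry. For large $k$, therefore, $|A|\le k$ with probability close to one.

On this event, every $\tau$ with $\sum|\zeta_j-\tau|\le\sum|\zeta_j|$ satisfies

$$0\ge(2k+1)(|\tau|-2\mu)-k|\tau|,$$

by the triangle inequality on $I$ and convexity outside $I$. So $|\tau|\le4\mu$, which proves the first claim.

Next, $|s_2(z_j-\hat t)|\le|s_2(z_j)|+2\min(1,|\hat t|/|x_j|)$. Apply Lemma A4 to $|s_2|^{3/2}$ and to $\min(1,|\lambda_nx|^{-3/2})$, whose norm is $C/\lambda_n$. This gives $\sum|s_2(\zeta_j-\hat\tau)|^{3/2}=O_P(1)$. Thus $\Sigma_n=O_P(1)$ and, by Hölder's inequality, $B_n=O_P(n^{1/3})$. Now (A.15) applies. ∎

**Proof of Theorem 3.** By Lemma A5 and (A.14), it suffices to show $\Sigma_n\xrightarrow{d}\Sigma_{\lambda,\nu}$.

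*Step 1: reduction to the major axis.* Let $\tilde p$ minimize the strictly convex function $p\mapsto\sum|z_j-p|$ over real $p$. Put

$$\tilde z_j=z_j-\tilde p,\qquad\tilde\zeta_j=\zeta_j-\tilde p,\qquad\tilde\Sigma_n=\sum_js_2(\tilde z_j)^2.$$

The proof of Lemma A5, with $\hat\beta=0$, gives $\tilde p=O_P(1)$. Only $O_P(1)$ observations have $|x_j|\le2|\tilde p|$, and for these $|V_j|$ and $1/|V_j|$ are $O_P(1)$. For all others, $|\tilde z_j|\ge|z_j|/2$. Lemma A4 thus yields

$$\sum_j\big\{|s_2(\tilde z_j)|^{3/2}+|\tilde z_j|^{-3/2}\big\}=O_P(1).\tag{A.18}$$

The same bound then holds with exponent 2, and with $\tilde\zeta_j$ in place of $\tilde z_j$.

Write $\sum s(\tilde\zeta_j)=A_1+iA_2$. As in (A.17), this differs from $\sum s(\tilde z_j)$ by $o_P(1)$. So $A_1=o_P(1)$ by the definition of $\tilde p$. Also $A_2=O_P(1)$ by sign symmetry, since $\tilde p$ depends only on the $U_j$ and $|V_j|$. Let

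$$H_{kl}=\sum_j\frac{(s_ks_l)(\tilde\zeta_j)}{1+|\tilde\zeta_j|},\qquad k,l\in\{1,2\}.$$

By (A.18), $H_{12}$ and $H_{22}$ are $O_P(1)$. The term $j=j_0$ shows $1/H_{22}=O_P(1)$.

Furthermore, $H_{11}\to\infty$ in probability. To see this, apply Lemma A4 to $g=\mathbf 1\{|x|\le R\}/(1+|z|)$. As $n\to\infty$, the conditional mean of $\mathcal S(g)$ tends to a limit of order $\log R$, while its conditional variance is bounded uniformly in $R$. Hence $\sum(1+|z_j|)^{-1}$ diverges in probability, and so does $H_{11}+H_{22}$.

With probability tending to one, therefore, $H_{11}\ge H_{22}$ and $4H_{12}^2\le H_{11}H_{22}$. The sum on the left of Lemma A1, applied to the $\tilde\zeta_j$, is then at least $(e_2^2H_{11}+e_1^2H_{22})/2$. Consequently,

$$\min(1,|\hat\tau-\tilde p|)\le\frac{4|A_1|}{H_{22}}+\frac{4|A_2|}{\sqrt{H_{11}H_{22}}}=o_P(1).$$

By (A.18), the probability of an exceptional observation tends to zero. By (A.2), (A.13), (A.18) and Minkowski's inequality, $\Sigma_n=\tilde\Sigma_n+o_P(1)$.

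*Step 2: an exact formula.* This step is a change of variables of the kind used for densities of M-estimators (cf. Skovgaard, 1990). Put

$$c_j(u)=\frac{U_j-u}{\sqrt{(U_j-u)^2+\kappa^2V_j^2}},\qquad c_0(u)=-\sum_{j\ge2}c_j(u).$$

Then $\tilde u=M+\kappa\tilde p$ is the unique root of $\sum_{j\ge1}c_j(u)=0$, and $\tilde\Sigma_n=\sum_{j\ge1}\{1-c_j(\tilde u)^2\}$.

The root is a smooth, symmetric and translation equivariant function of the observations. Its partial derivatives with respect to the $U_j$ are positive and sum to one. For every bounded Lipschitz function $F\ge0$, exchangeability gives

$$EF(\tilde\Sigma_n)=nE\big[F(\tilde\Sigma_n)\,\partial\tilde u/\partial U_1\big].$$

With all other variables fixed, $U_1\mapsto\tilde u$ is a bijection from $\mathbb R$ onto $\{u:|c_0(u)|<1\}$. Its inverse is $u\mapsto u+\kappa|V_1|c_0(u)/\sqrt{1-c_0(u)^2}$. Substituting and integrating out $V_1$, we obtain

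$$EF(\tilde\Sigma_n)=n\int E\Big[F\Big(1-c_0(u)^2+\sum_{j\ge2}\{1-c_j(u)^2\}\Big)\,\mathbf 1\{|c_0(u)|<1\}\,f^*(u,c_0(u))\Big]du,\tag{A.19}$$

where

$$f^*(u,c)=\int f\Big(u+\frac{\kappa|v|c}{\sqrt{1-c^2}},\,v\Big)dv.$$

*Step 3: the limit of the integrand.* Fix $x$ and put $u=x/\sqrt n$. By (C1), $f^*(u,c)\to f_1(0)$ uniformly for $c$ in compact subsets of $(-1,1)$.

For $j\ge2$, let $Y_j=(U_j-u)/(\kappa|V_j|)$. Then $1-c_j^2=1/(1+Y_j^2)$ and $c_j=\operatorname{sgn}Y_j-\Delta(Y_j)$. A sum of $n-1$ signs has the parity of $n-1$. So, on $\{|c_0|<1\}$,

$$1-c_0^2=\varpi(1+c_0)=\varpi\Big(\nu+\sum_{j\ge2}\Delta(Y_j)\Big).\tag{A.20}$$

Call $j\ge2$ *inner* if $|U_j-u|\le n^{-3/4}$, and *outer* otherwise. The number $n_0$ of inner indices is $O_P(n^{1/4})$. The inner $Y_j$ form a binomial point process whose intensity at $r$ is

$$(n-1)\kappa\int|v|f(u+\kappa|v|r,v)\,\mathbf 1\{\kappa|vr|\le n^{-3/4}\}\,dv.$$

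This is uniformly bounded and tends to $\lambda/\pi$ by (A.16). So the process converges to $\Pi$. The bound on the intensity controls the tails of the sums, and therefore

$$\sum_{\rm inner}\Big(\frac1{1+Y_j^2},\,\Delta(Y_j)\Big)\xrightarrow{d}\sum_{r\in\Pi}\Big(\frac1{1+r^2},\,\Delta(r)\Big).\tag{A.21}$$

The second component of the limit has no atoms. Indeed, given that $\Pi$ has a point in $[-R,R]$, it contains an independent continuous summand, and $R$ is arbitrary.

Given the inner observations and all outer signs $\operatorname{sgn}Y_j$, each outer observation has density at most $3f$ for large $n$. The conditional mean of $\sum_{\rm outer}(1+Y_j^2)^{-1}$ is thus at most

$$3\lambda_n\iint_{|r|>n^{-3/4}/\kappa}\frac{v^2}{r^2+v^2}\,\bar f(v)\,dr\,dv\to0.\tag{A.22}$$

The same bound applies to $\sum_{\rm outer}|\Delta(Y_j)|$.

Given the inner observations, exactly one integer $l$ with the parity of $n-1-n_0$ makes

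$$c'=-l-\sum_{\rm inner}c_j$$

lie in $[-1,1)$, and $|l|\le n_0+1$. The variable $c'$ is determined by the inner observations and is congruent to $n-1+\sum_{\rm inner}\Delta(Y_j)$ modulo 2. It therefore converges jointly with (A.21) to a variable that lies in $(-1,1)$ almost surely.

Let $\mathcal E$ be the event that the outer signs sum to $l$. Given the inner observations, these signs are i.i.d. with mean $-2f_1(0)x/\sqrt n+o(n^{-1/2})$. The local de Moivre–Laplace theorem gives

$$\sqrt n\,P(\mathcal E\mid\text{inner observations})\to2\phi(2f_1(0)x),$$

uniformly on $\{n_0\le n^{1/3}\}$. On $\mathcal E$, we have $c_0=c'+\sum_{\rm outer}\Delta(Y_j)$. Since (A.22) holds for every configuration of outer signs, the outer sums remain negligible conditionally on $\mathcal E$.

Restrict the expectation $E[\cdots]$ in (A.19) to the event $\mathcal E\cap\{n_0\le n^{1/3},\ |c'|\le1-\epsilon\}$. Let $n\to\infty$ and then $\epsilon\to0$. By (A.20)–(A.22),

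$$\liminf_n\sqrt n\,E[\cdots]\ge2f_1(0)\,\phi(2f_1(0)x)\,EF(\Sigma_{\lambda,\nu}).$$

*Step 4: integration.* In (A.19), $n\,du=\sqrt n\,dx$, and $2f_1(0)\phi(2f_1(0)x)$ integrates to one. Fatou's lemma gives $\liminf EF(\tilde\Sigma_n)\ge EF(\Sigma_{\lambda,\nu})$. Applying this also to $\sup F-F$ gives convergence. Hence $\tilde\Sigma_n\xrightarrow{d}\Sigma_{\lambda,\nu}$, and Theorem 3 follows by Step 1. ∎

**Proof of Corollary 2.** Part (I) follows from Theorem 2, applied to arbitrary sequences $\rho_n$ in the given range.

For (II) and (III), note that $\varpi(\Delta(x))=1/(1+x^2)$. As $\varpi$ is even and subadditive,

$$\Sigma_{\lambda,1}\ge\varpi(1)=1,\qquad\Sigma_{\lambda,0}\ge\max_{x\in\Pi}\frac2{1+x^2}.$$

In case (II), the limit in (3) is therefore at most $\sqrt8(\sqrt\lambda-1)<-z_\alpha$.

In case (III), the upper limit of the coverage is at most $P\{\Sigma_{1/4,0}\le(1/2+z_\alpha/\sqrt8)^2\}$. The threshold is below $10/7$, so this event requires that $\Pi$ has no point with $x^2<0.4$. The probability of that is $\exp\{-\sqrt{0.4}/(2\pi)\}<0.91$.

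For (IV), take any sequence $\rho_n\ge0$ and pass to a subsequence along which $\lambda_n$ tends to infinity or is bounded. In the first case, use $I_n^*\supset I_n$ and Theorem 2. In the second case, $\rho_n\in J_n^+$ eventually. By Lemma A5, $n\hat\delta=O_P(1)$, and $\kappa(\hat\rho_n)=\hat\delta/(1-\hat\delta)$ whenever $\hat\delta<1/2$. So $\hat\rho_n\in J_n^+$, and hence $\rho_n\in I_n^*$, with probability tending to one. ∎
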